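# A Short Proof of the Interrelations of Topology Optimization Problems with Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum volume problem, the minimum compliance problem, and the problem of maximizing the smallest eigenvalue of a discrete structure with several nonzero loads and a non-structural mass. Stiffness and mass matrices are linear in the design, positive semidefinite and possibly singular, and every element with stiffness has mass. Achtziger and Kočvara proved that a suitably selected solution of any one of these problems solves either of the other two, once the bounds are matched. We give a short, self-contained proof of all six assertions. The linear algebra reduces to one observation: the largest multiple of one nonzero semidefinite matrix that can be subtracted from another semidefinite matrix, keeping it semidefinite, comes with an eigenvector. This vector serves once as the vibration mode and once as the static displacement. The proof also shows that each problem is solvable whenever it is feasible, and it yields the known semidefinite reformulations.

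## 1 Introduction

This paper concerns the optimal design of a structure whose free vibrations are governed by

$$K(x)w=\lambda\,(M(x)+M_0)w .$$

In topology optimization, components of the design $x$ may vanish. Both matrices may then be singular, the equilibrium equations may have many solutions or none, and the smallest eigenvalue may be discontinuous in $x$.

Achtziger and Kočvara [2] studied three problems in this setting. Each optimizes one of volume, compliance and smallest eigenvalue, with bounds on the other two. Their central result, Theorems 2.13, 2.16 and 2.19 of [2], can be summarized as follows. If one problem has solutions, then either of the other two criteria attains its best value on the solution set. A point where it does so solves the corresponding second problem, with the first optimal value as a bound.

The proof in [2] treats eigenvalue and compliance separately. For the eigenvalue, it establishes a kernel inclusion, restricts to the range of the mass matrix, and uses a matrix square root to reach a standard eigenvalue problem. It then passes through the Rayleigh quotient and a matrix inequality to upper semicontinuity. For the compliance, it introduces the potential energy and takes the needed properties from [1]. An abstract exchange theorem is then applied to each pair of problems.

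The closest later work known to us is that of Nishioka and Kanno [9]. They define the extreme eigenvalues of semidefinite pairs by Rayleigh quotients and obtain semicontinuity from level sets described by matrix inequalities [9, Thm. 4]. They also treat compliance as such an eigenvalue. We use both ideas. In their approach, the characterization by eigenvectors is recalled from [2], and the link to the equilibrium equations goes through a Schur complement and the potential energy [9, Prop. 7]. Tyburec et al. [11] identify compliance constraints with vibration constraints, and worst-case displacements with eigenmodes, by means of pseudoinverses and the generalized Schur complement. The semidefinite descriptions of the compliance and vibration constraints go back to Ben-Tal and Nemirovski [4] and Ohsaki et al. [10].

The simplification offered here is to start from the largest $t$ with $A-tB\succeq0$ and to obtain an eigenvector directly from maximality. For $B=M(x)+M_0$ this settles the vibration constraint. For $B=ff^T$ the eigenvector, rescaled, solves the equilibrium equation whenever that equation is solvable. One argument thus replaces both developments described above. It needs no assumption on the kernels of stiffness and mass, and no matrix square root, pseudoinverse, Rayleigh principle, Schur complement or potential energy. All six interrelations then follow from a single intersection of nested compact sets.

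We claim no novelty for the matrix facts themselves. Semidefinite pencils are treated much more fully in [3, 8]. The largest admissible multiple of a rank-one projection was studied by Busch and Gudder [5], and the last step in the proof of Lemma 2.1 is a finite-dimensional case of Douglas' lemma [6]. Exchanging an objective with a constraint is the familiar principle of the $\varepsilon$-constraint method [7] and underlies [2, Thm. 2.11]. None of these results is assumed below.

The main theorem is Theorem 2.4. Its proof consists of Lemmas 2.1 and 2.2, Proposition 2.3 and two further paragraphs. The remaining sections give consequences, an example and an extension.

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Inequalities between vectors are componentwise. We use the elementary fact that $B\succeq0$ and $Bw\ne0$ imply $w^TBw>0$. Statement numbers of [2] refer to the report version.

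## 2 The problems and their relations

### 2.1 Setting, generalized eigenvalues

A design is a vector $x\in\mathbb R^m$ with $x\ge0$. Its stiffness and mass matrices are

$$K(x)=\sum_{i=1}^m x_iK_i,\qquad M(x)=\sum_{i=1}^m x_iM_i .$$

The $n\times n$ matrices $K_i$, $M_i$ and the non-structural mass matrix $M_0$ are symmetric and positive semidefinite. The loads $f_1,\dots,f_{n_\ell}\in\mathbb R^n$, $n_\ell\ge1$, are nonzero. Our only further assumption is

$$K_i\neq0\ \Longrightarrow\ M_i\ne0,\qquad i=1,\dots,m. \tag{1}$$

This covers the model of [2]. There $K_i=P_i\widehat K_iP_i^T$ and $M_i=P_i\widehat M_iP_i^T$ with $\widehat M_i$ positive definite, so $M_i=0$ forces $P_i=0$ and hence $K_i=0$.

Following [2], we call $\lambda\in\mathbb R$ a *well-defined eigenvalue* of a pair $(A,B)$ if $Aw=\lambda Bw$ for some $w$ with $Bw\ne0$.

**Lemma 2.1.** *Let $A,B\succeq0$ and $B\ne0$. Then $(A,B)$ has a smallest well-defined eigenvalue $\tau$. It is nonnegative, and for every $t\in\mathbb R$,*

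$$A\succeq tB\iff t\le\tau . \tag{2}$$

*Proof.* The set of all $t$ with $A\succeq tB$ is closed, contains $0$, and contains every number smaller than one of its elements. It is bounded above because $B\neq0$. Hence (2) defines a number $\tau\ge0$. Put $C:=A-\tau B\succeq0$.

If $Aw=\lambda Bw$ and $Bw\neq0$, then $0\le w^TCw=(\lambda-\tau)\,w^TBw$, so $\lambda\ge\tau$.

Suppose that $\tau$ is not itself a well-defined eigenvalue, that is, $\ker(C)\subseteq\ker(B)$. Since $C$ is positive definite on $\ker(C)^\perp$, so is $C-\varepsilon B$ for small $\varepsilon>0$. The symmetric matrix $C-\varepsilon B$ also annihilates $\ker(C)$, and is therefore positive semidefinite on all of $\mathbb R^n$. Thus $A\succeq(\tau+\varepsilon)B$, contradicting (2). $\square$

The static problem is the rank-one case of this lemma.

**Lemma 2.2.** *Let $A\succeq0$ and $f\ne0$.*

*(a) The number $f^Tu$ is positive and is the same for all solutions $u$ of $Au=f$.*

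*(b) For $\gamma\in\mathbb R$, there exists $u$ with $Au=f$ and $f^Tu\le\gamma$ if and only if $\gamma A\succeq ff^T$.*

*Proof.* Apply Lemma 2.1 with $B=ff^T$. An eigenvector $w$ for $\tau$ with $Bw\ne0$ can be scaled so that $f^Tw=1$, and then $Aw=\tau f$. If $Au=f$, then

$$1=w^TAu=\tau\,f^Tu ,$$

so $\tau>0$ and $f^Tu=1/\tau$. This proves (a). Conversely, if $\tau>0$, then $u=w/\tau$ solves $Au=f$.

For $\gamma\le0$, both conditions in (b) fail. For $\gamma>0$, we have just shown that the first is equivalent to $1/\gamma\le\tau$. By (2), so is the second. $\square$

### 2.2 The three formulations

Let $\mathcal X$ be the set of designs $x\ge0$ for which the equilibrium equations

$$K(x)u_\ell=f_\ell,\qquad \ell=1,\dots,n_\ell, \tag{3}$$

have a solution $u=(u_1,\dots,u_{n_\ell})$. For $x\in\mathcal X$ we have $K(x)\ne0$, and hence $M(x)+M_0\ne0$ by (1). By Lemma 2.1, the pair $(K(x),M(x)+M_0)$ has a smallest well-defined eigenvalue, denoted by $\lambda_{\min}(x)$.

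Given real bounds $\overline V,\overline\gamma,\overline\lambda$, the problems of [2] are posed over all $(x,u)$ satisfying $x\ge0$ and (3):

$$\min\ \sum_i x_i\quad\text{subject to}\quad \max_\ell f_\ell^Tu_\ell\le\overline\gamma,\quad\lambda_{\min}(x)\ge\overline\lambda; \tag{$\mathrm P_{\rm vol}$}$$

$$\min\ \max_\ell f_\ell^Tu_\ell\quad\text{subject to}\quad \sum_i x_i\le\overline V,\quad\lambda_{\min}(x)\ge\overline\lambda; \tag{$\mathrm P_{\rm compl}$}$$

$$\max\ \lambda_{\min}(x)\quad\text{subject to}\quad \sum_i x_i\le\overline V,\quad\max_\ell f_\ell^Tu_\ell\le\overline\gamma. \tag{$\mathrm P_{\rm eig}$}$$

By Lemma 2.2(a), the compliance $c(x):=\max_\ell f_\ell^Tu_\ell$ depends only on $x$. Feasibility and optimality are therefore properties of $x$ alone, and any solution $u$ of (3) may accompany it.

Write $\operatorname{vol}(x):=\sum_ix_i$ and

$$g=(g_1,g_2,g_3):=(\operatorname{vol},\,c,\,-\lambda_{\min}):\ \mathcal X\to\mathbb R^3 .$$

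For $b=(\overline V,\overline\gamma,-\overline\lambda)$, the three problems are the cases $p=1,2,3$ of

$$\min\{\,g_p(x)\mid x\in\mathcal X,\ g_r(x)\le b_r\text{ for }r\ne p\,\}, \tag{$\mathrm P_p(b)$}$$

with the sign of the objective reversed for $p=3$. Imposing all three bounds at once gives the set

$$D(b):=\{x\in\mathcal X\mid g(x)\le b\}.$$

**Proposition 2.3.** *For every $b=(V,\gamma,-\lambda)\in\mathbb R^3$, the set $D(b)$ is compact. It consists of the vectors $x$ with*

$$x\ge0,\qquad \sum_ix_i\le V,\qquad \gamma K(x)\succeq f_\ell f_\ell^T\ \text{ for all }\ell,\qquad K(x)\succeq\lambda(M(x)+M_0). \tag{4}$$

*Proof.* Let $x\ge0$. By Lemma 2.2, the third condition says that $x\in\mathcal X$ and $c(x)\le\gamma$. For such $x$, Lemma 2.1 shows that the fourth says $\lambda_{\min}(x)\ge\lambda$. All four conditions are closed, and the first two bound $x$. $\square$

### 2.3 Interrelations for arbitrary $M_0$

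**Theorem 2.4.** *Under the assumptions of Section 2.1, let $b\in\mathbb R^3$ and $p\in\{1,2,3\}$, and suppose that $\mathrm P_p(b)$ is feasible.*

*(a) The solution set $S$ of $\mathrm P_p(b)$ is non-empty.*

*(b) Let $b^*$ be obtained from $b$ by replacing $b_p$ with the optimal value of $\mathrm P_p(b)$, and let $q\ne p$. Then $g_q$ attains its infimum on $S$, and the minimizers of $g_q$ on $S$ are exactly the solutions of $\mathrm P_q(b^*)$. In particular, the optimal value of $\mathrm P_q(b^*)$ is $\min_S g_q$.*

*Proof.* (a) Let $\alpha\in[-\infty,\infty)$ be the infimum in $\mathrm P_p(b)$. For real $s>\alpha$, consider the set of feasible designs with $g_p(x)\le s$. These sets are non-empty and nested, and they are compact by Proposition 2.3. Hence they have a common point $x$. It is feasible and satisfies $g_p(x)\le\alpha$, so it is a solution.

(b) By the definition of $b^*$, we have $S=D(b^*)$. In other words, $S$ is the part of the feasible set of $\mathrm P_q(b^*)$ on which the objective $g_q$ is at most $b_q$. Since this part is non-empty, $\mathrm P_q(b^*)$ has solutions by (a), and its optimal value is at most $b_q$. All its solutions therefore lie in $S$, and they are exactly the minimizers of $g_q$ there. $\square$

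**Remark 2.5.** The six choices of $(p,q)$ give the following assertions of [2].

| Given problem | Derived problems | Assertions of [2] |
|---|---|---|
| $(\mathrm P_{\rm vol})$ | $(\mathrm P_{\rm compl})$, $(\mathrm P_{\rm eig})$ | Theorem 2.13(a), (b) |
| $(\mathrm P_{\rm compl})$ | $(\mathrm P_{\rm vol})$, $(\mathrm P_{\rm eig})$ | Theorem 2.16(a), (b) |
| $(\mathrm P_{\rm eig})$ | $(\mathrm P_{\rm vol})$, $(\mathrm P_{\rm compl})$ | Theorem 2.19(a), (b) |

Those theorems assume $S\neq\varnothing$, whereas feasibility suffices here. Part (b) also states the converse, that the derived problem has no other solutions. When $S$ is a single design, we obtain Corollaries 2.14, 2.17 and 2.20 of [2]. Part (a) for $p=3$ gives the existence result [2, Thm. 3.4]. $\Diamond$

### 2.4 Interrelations for $M_0=0$

Without non-structural mass, scaling makes the selection within $S$ unnecessary for two of the six pairs. This recovers Theorems 2.8 and 2.9 and Proposition 2.10 of [2].

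**Corollary 2.6.** *Let $M_0=0$.*

*(a) If $(\mathrm P_{\rm vol})$ is feasible, all its solutions satisfy $c(x)=\overline\gamma$. They are exactly the solutions of $(\mathrm P_{\rm compl})$ with the same $\overline\lambda$ and with $\overline V$ equal to the optimal volume.*

*(b) If $(\mathrm P_{\rm compl})$ is feasible, all its solutions satisfy $\operatorname{vol}(x)=\overline V$. They are exactly the solutions of $(\mathrm P_{\rm vol})$ with the same $\overline\lambda$ and with $\overline\gamma$ equal to the optimal compliance.*

*(c) If $x$ solves $(\mathrm P_{\rm eig})$, then so does $\mu x$ whenever $c(x)/\overline\gamma\le\mu\le\overline V/\operatorname{vol}(x)$.*

*Proof.* For $x\in\mathcal X$ and $\mu>0$, linearity gives $\mu x\in\mathcal X$ and

$$g(\mu x)=\big(\mu\operatorname{vol}(x),\ c(x)/\mu,\ -\lambda_{\min}(x)\big),$$

where $\operatorname{vol}(x)$ and $c(x)$ are positive. This proves (c).

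If a solution of $(\mathrm P_{\rm vol})$ had $c(x)<\overline\gamma$, a factor $\mu$ slightly below $1$ would improve it. If a solution of $(\mathrm P_{\rm compl})$ had $\operatorname{vol}(x)<\overline V$, a factor slightly above $1$ would improve it. In both cases the second criterion is thus constant on $S$, and Theorem 2.4(b) completes the proof. $\square$

## 3 Semidefinite reformulations

The reformulations in [2] use the constraints

$$x\ge0,\qquad \sum_ix_i\le V,\qquad \begin{pmatrix}\gamma&-f_\ell^T\\-f_\ell&K(x)\end{pmatrix}\succeq0\ \text{ for all }\ell,\qquad K(x)\succeq\lambda(M(x)+M_0). \tag{5}$$

Problems $(\mathrm P^{\rm SDP}_{\rm vol})$, $(\mathrm P^{\rm SDP}_{\rm compl})$ and $(\mathrm P^{\rm SDP}_{\rm eig})$ minimize $V$, $\gamma$ and $-\lambda$, respectively, subject to (5). In each, the other two scalars are fixed at their prescribed bounds. The next theorem contains Proposition 3.2, Theorem 3.3 and the optimality test of Proposition 3.5 and Corollary 3.6 of [2].

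**Theorem 3.1.** *Under the assumptions of Section 2.1, the following assertions hold.*

*(a) The global minimizers of the three reformulations are exactly the pairs $(x,\operatorname{vol}(x))$, $(x,c(x))$ and $(x,\lambda_{\min}(x))$, respectively, where $x$ solves the corresponding original problem.*

*(b) All local minimizers of $(\mathrm P^{\rm SDP}_{\rm vol})$ and $(\mathrm P^{\rm SDP}_{\rm compl})$ are global.*

*(c) Let $(\mathrm P_{\rm eig})$ be feasible, with optimal value $\lambda^*$. A real number $\lambda$ satisfies $\lambda\le\lambda^*$ if and only if (5), with $V=\overline V$ and $\gamma=\overline\gamma$, has a solution $x$.*

*Proof.* Systems (4) and (5) are equivalent. Indeed, both fail for $\gamma\le0$, because $f_\ell\ne0$. For $\gamma>0$, the quadratic form of the block matrix at $(a,v)\in\mathbb R\times\mathbb R^n$ is

$$\gamma\Big(a-\frac{f_\ell^Tv}{\gamma}\Big)^2+\frac1\gamma\,v^T\big(\gamma K(x)-f_\ell f_\ell^T\big)v ,$$

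which is nonnegative for all $(a,v)$ exactly when $\gamma K(x)\succeq f_\ell f_\ell^T$.

By Proposition 2.3, the $p$-th reformulation therefore minimizes a scalar $s$ subject to $g_p(x)\le s$ and feasibility of $x$ for $\mathrm P_p(b)$. This proves (a). For fixed $\lambda$, system (5) defines a convex set in $(x,V,\gamma)$, which gives (b). Finally, (5) has a solution in (c) exactly when some feasible design has $\lambda_{\min}(x)\ge\lambda$. Since $\lambda^*$ is attained by Theorem 2.4(a), this means $\lambda\le\lambda^*$. $\square$

Part (c) justifies bisection. Given $\lambda^L\le\lambda^*<\lambda^U$, one linear semidefinite feasibility test at the midpoint halves the interval. After $k$ exact tests, any solution of (5) at the current lower endpoint is feasible for $(\mathrm P_{\rm eig})$ and within $2^{-k}(\lambda^U-\lambda^L)$ of the optimal value.

## 4 An example

The selection within $S$ in Theorem 2.4(b) cannot be omitted in general. A truss showing this is given in [2, Ex. 4.4]. The following instance can be checked by hand.

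**Example 4.1.** Let $n=n_\ell=1$, $m=2$, $f_1=K_1=K_2=M_1=1$, $M_2=2$ and $M_0=0$. Then

$$c(x)=\frac1{x_1+x_2},\qquad\lambda_{\min}(x)=\frac{x_1+x_2}{x_1+2x_2}\ge\frac12 .$$

For $\overline\gamma=1$ and $\overline\lambda=\frac12$, the solution set of $(\mathrm P_{\rm vol})$ is the whole segment $S=\{x\ge0\mid x_1+x_2=1\}$. On it, $\lambda_{\min}(x)=1/(1+x_2)$. Hence only the endpoint $(1,0)$ solves $(\mathrm P_{\rm eig})$ with $\overline V=\overline\gamma=1$. $\Diamond$

## 5 An extension: several masses, nonlinear dependence

Problems with several independent non-structural masses are formulated in [2, Sec. 5], and frame structures lead to stiffness matrices that are polynomial in $x$ [12]. The proof of the main theorem applies to both.

**Theorem 5.1.** *Let $K$ and $M$ be continuous maps from $\{x\in\mathbb R^m\mid x\ge0\}$ to the positive semidefinite $n\times n$ matrices, with $M(x)\ne0$ whenever $K(x)\neq0$. Let the loads be nonzero, and let $M_0^{(1)},\dots,M_0^{(n_k)}\succeq0$. Define $\lambda_{\min}(x)$ for $x\in\mathcal X$ as the least well-defined eigenvalue of any of the pairs $(K(x),M(x)+M_0^{(k)})$. Then assertions (a) and (b) of Theorem 2.4 hold for every feasible problem $\mathrm P_p(b)$.*

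*Proof.* By Lemmas 2.1 and 2.2, $g$ is real-valued on $\mathcal X$, and $D(b)$ is described by (4) with the last inequality imposed for each $M_0^{(k)}$. This set is bounded, and it is closed by continuity. The proof of Theorem 2.4 uses nothing else. $\square$

## References

[1] W. Achtziger. Multiple-load truss topology and sizing optimization: Some properties of minimax compliance. *J. Optim. Theory Appl.*, 98(2):255–280, 1998.

[2] W. Achtziger and M. Kočvara. Structural topology optimization with eigenvalues. Research Report No. 315, Institute of Applied Mathematics, University of Dortmund, 2006. Journal version: *SIAM J. Optim.*, 18(4):1129–1164, 2007.

[3] H. Avron, E. Ng, and S. Toledo. A generalized Courant–Fischer minimax theorem. Manuscript.

[4] A. Ben-Tal and A. Nemirovski. Robust truss topology design via semidefinite programming. *SIAM J. Optim.*, 7(4):991–1016, 1997.

[5] P. Busch and S. P. Gudder. Effects as functions on projective Hilbert space. *Lett. Math. Phys.*, 47:329–337, 1999.

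[6] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

[7] M. Ehrgott. *Multicriteria Optimization*. Second edition, Springer, Berlin, 2005.

[8] X. Liang, R.-C. Li, and Z. Bai. Trace minimization principles for positive semi-definite pencils. *Linear Algebra Appl.*, 438:3085–3106, 2013.

[9] A. Nishioka and Y. Kanno. Variational analysis of unbounded and discontinuous generalized eigenvalue functions with application to topology optimization. arXiv:2405.04805, 2024.

[10] M. Ohsaki, K. Fujisawa, N. Katoh, and Y. Kanno. Semi-definite programming for topology optimization of trusses under multiple eigenvalue constraints. *Comput. Methods Appl. Mech. Engrg.*, 180:203–217, 1999.

[11] M. Tyburec, M. Handa, J. Havelka, and J. Zeman. Minimum-weight frames under subresonant harmonic excitation: Robust constraints on dynamic compliance, peak input power, and eigenfrequencies. arXiv:2603.00012, 2026.

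[12] M. Tyburec, M. Kočvara, M. Handa, and J. Zeman. Global weight optimization of frame structures under free-vibration eigenvalue constraints. *SIAM J. Optim.*, 36(3), 2026. arXiv:2405.08894.
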